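# A Random Walks Characterization of Cue Combination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which ways of merging several similarity matrices preserve the clusters on which they agree. Clusters are understood in the block-stochastic sense that underlies exact spectral segmentation. We prove that an operator with this property, if it ignores negligible outliers, can only mix restarts with random walks that switch among the inputs on a schedule drawn in advance. If the operator must return a symmetric similarity matrix, the walk uses a single input. On every image with positive similarities, the eigenvectors of the combination are then those of one input, shifted by constants. No continuity or algebraic form is assumed. Both results are stable, with an error bound independent of the numbers of pixels, segments and inputs. Then we show that the obstruction disappears when all inputs have the same degrees.

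## 1 Introduction

This paper is about similarity-based segmentation with several *cues*. Color, texture and contour each give a similarity matrix over the pixels of an image, while an algorithm such as Normalized Cut (NCut) [15] takes only one. The same problem arises in clustering whenever the data come in several views.

The usual remedies are to add the matrices, to multiply them elementwise, or to mix or alternate their random walks [18, 11, 9]. Meilă and Shi [12] proposed a test for such rules. They showed that piecewise constant eigenvectors come from *block stochasticity* of the transition matrix, and they raised the problem of finding the combination operators that preserve it. They noted that averaging transition matrices passes the test and that the elementwise product fails. But an average of reversible transition matrices need not be reversible, so it need not come from a similarity matrix at all.

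The main result of this work is a description of all operators that pass the test, exactly or approximately, and ignore negligible outliers. Each of them is a random walk over the cues. It follows that an operator which also returns a similarity matrix can select a cue but cannot merge two. We use the language of images throughout, although nothing depends on the nature of the data.

## 2 Combination operators

An *image* $X$ consists of a finite set of pixels $I$ and $m$ symmetric nonnegative matrices $S_1,\dots,S_m$ over $I$, the cues. The degrees $d_a=S_a\mathbf 1$ are assumed positive. We put $D_a=\operatorname{diag}(d_a)$ and $P_a=D_a^{-1}S_a$. The image is *positive* if all similarities are positive, and *balanced* if $d_1=\dots=d_m$. If $Y$ is an image on other pixels, $X\oplus\tau Y$ is the disjoint union, with the similarities of $Y$ multiplied by $\tau>0$.

For a matrix $Q$ we write $Q(i,\cdot)$ for a row and $Q(i,A)=\sum_{j\in A}Q(i,j)$. Vectors carry the $\ell_1$ norm, and $\|Q\|$ is the largest norm of a row.

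The matrix $Q$ is *block-stochastic*, or lumpable [7], for a partition $\Delta=(A_1,\dots,A_k)$ if $Q(i,A_s)$ depends only on $s$ and the segment containing $i$. These numbers form a $k\times k$ matrix $\hat Q$. The Modified NCut (MNCut) algorithm of [12] recovers $\Delta$ exactly when, in addition, $\hat Q$ is non-singular and its eigenvalues exceed the remaining, *spurious*, eigenvalues of $Q$.

A *combination operator* $F$ is any function that assigns to each image a stochastic matrix $F(X)$ over its pixels. It has *defect at most* $\varepsilon$ if the following two conditions hold.

**(P)** If $P_1,\dots,P_m$ are all block-stochastic for $\Delta$, and $i,j$ lie in the same segment, then
$$\sum_s|F(X)(i,A_s)-F(X)(j,A_s)|\le\varepsilon .$$

**(O)** For all $X,Y$ and every pixel $i$ of $X$, with rows extended by zeros,
$$\limsup_{\tau\to0}\|F(X\oplus\tau Y)(i,\cdot)-F(X)(i,\cdot)\|\le\varepsilon .$$

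For $\varepsilon=0$, (P) says that block stochasticity is preserved. Condition (O) says that a disconnected group of pixels of vanishing volume has no influence on the others. Some such condition is needed, because (P) says nothing about images without a nontrivial common block structure.

We call $F$ *local* if $F(X\oplus Y)=F(X)\oplus F(Y)$. Local operators satisfy (O) automatically. We call $F$ *symmetric* if $F(X)$ is always of the form $D^{-1}S$ for a similarity matrix $S$, as NCut requires.

Three questions arise: (1) which operators have defect zero? (2) which of them are symmetric? (3) does allowing a small defect give substantially more freedom?

## 3 Operators that preserve block stochasticity

For a word $w=a_1\dots a_t$ over $\{1,\dots,m\}$ let $P_w=P_{a_1}\cdots P_{a_t}$. The empty word gives the identity.

**Proposition 1** *There is an absolute constant $C$ with the following property. If $F$ has defect at most $\varepsilon$ and $X$ is positive, then there are numbers $c_w\ge0$ and a vector $v\ge0$, with $\sum_wc_w+\|v\|=1$, such that*
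$$\Big\|F(X)-\sum_wc_wP_w-\mathbf 1v^T\Big\|\le C\varepsilon. \tag{1}$$
*If $F$ is local, the $c_w$ can be chosen independently of $X$. The same holds for operators defined only on balanced images.*

The proof is in Appendix A. In words, the combined walk either restarts according to $v$, or draws a schedule $w$ and takes one step of each cue listed in it. The schedule may be adapted to the image as a whole. It may not depend on the starting pixel or on the pixels visited.

Conversely, every matrix $\sum_wc_wP_w+\mathbf 1v^T$ as in (1) is the value at $X$ of an operator of defect zero. On an image $X'$, use the same $c_w$. Restart at a pixel $i$ shared with $X$ with probability $v_i\min(1,d'_1(i)/d_1(i))$, and give the unused probability to the identity. Condition (P) holds because block stochasticity survives products and mixtures, and (O) is immediate.

One may object that (P) concerns all common block structures, including those that MNCut would not find. For operators given by analytic formulas this makes no difference.

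**Proposition 2** *Suppose that, on each pixel set, $F$ is continuous in the similarities and real analytic where they are all positive. Suppose also that $F(X)$ is block-stochastic for $\Delta$ whenever $X$ is positive and MNCut is exact, with segmentation $\Delta$, for every cue. Then (P) holds with $\varepsilon=0$.*

*Proof.* Let $X$ be positive, with all cues block-stochastic for $\Delta$. Let $E_a$ average over each segment with weights $d_a$. This is the $D_a$-orthogonal projection onto the piecewise constant vectors, and it commutes with $P_a$.

For $0\le t<1$, the cues $(1-t)S_a+tD_aE_a$ form a positive image $X_t$. Its piecewise constant eigenvectors have eigenvalues at least $2t-1$, and its spurious eigenvalues are at most $1-t$. So $F(X_t)$ is block-stochastic for $t>2/3$, and by analyticity for $t=0$.

A general $X$ is the limit of the positive images with cues $S_a+\tau d_ad_a^T$, which remain block-stochastic for $\Delta$. ∎

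## 4 Operators that return a similarity matrix

We now require the output to be a valid input for NCut.

**Proposition 3** *Let $F$ be a symmetric operator of defect at most $\varepsilon$, defined on all images. For every positive $X$ there are a cue $a$, numbers $c_t\ge0$ and a vector $v\ge0$, with $\sum_tc_t+\|v\|=1$, such that*
$$\Big\|F(X)-\sum_{t\ge0}c_tP_a^t-\mathbf 1v^T\Big\|\le C\varepsilon, \tag{2}$$
*where $C$ is an absolute constant. If $F$ is local, $a$ and the $c_t$ can be chosen independently of $X$.*

The proof is in Appendix B. To see what it means for segmentation, take $\varepsilon=0$, put $f(\lambda)=\sum_tc_t\lambda^t$, and suppose that $F(X)$ is not the identity. If $P_ax=\lambda x$ with $\lambda\neq1$, then $f(\lambda)<1$, and
$$x-\frac{v^Tx}{1-f(\lambda)}\,\mathbf 1$$
is an eigenvector of $F(X)$ with eigenvalue $f(\lambda)$. Together with $\mathbf 1$ these form a basis. Thus *the combination has the eigenvectors of one cue, shifted by constants*. The other cues can affect only the choice of $a$, the eigenvalues and the shifts.

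The usual reason for combining cues is that each sees boundaries which the others miss. Say that cue $a$ is *blind* to a cut $(A,\bar A)$ if $P_a(i,A)$ is the same for all pixels $i$.

**Corollary 4** *Let $F$ and $X$ be as in Proposition 3, and let each cue $a$ be blind to some cut $(B_a,\bar B_a)$. Then, in the combined similarity matrix, at least one of these cuts satisfies*
$$NCut(B_a,\bar B_a)\ \ge\ 1-\min_iF(X)(i,i)-3C\varepsilon .$$

*Proof.* Take $a$ from (2). By blindness there is a number $\beta$ such that $F(X)(i,B_a)$ is within $C\varepsilon$ of $c_0+\beta$ for $i\in B_a$, and of $\beta$ for $i\notin B_a$. The NCut is the sum of the two degree-weighted mean probabilities of crossing the cut [12], so it is at least $1-c_0-2C\varepsilon$. Finally, $c_0\le F(X)(i,i)+C\varepsilon$ for every $i$. ∎

For example, divide a large image into four equal quadrants. Let color distinguish only left from right, and texture only top from bottom. With sharp cues, the sum of the two matrices gives both cuts an NCut near $1/2$, and the elementwise product gives values near $0$. By Corollary 4, every symmetric operator that does as well on this one image, without large self-loops, has defect bounded below by an absolute constant.

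The obstruction comes from the freedom of the cues to have different degrees. Write $\bar w$ for the reversal of the word $w$.

**Proposition 5** *Let $F$ be a symmetric operator of defect at most $\varepsilon$, defined only on balanced images. Then (1) holds, for an absolute constant $C$, with $c_w=c_{\bar w}$. Conversely, if $c_w=c_{\bar w}\ge0$, $\beta\ge0$ and $\beta+\sum_wc_w=1$, then*
$$S=D\sum_wc_wP_w+\beta\,\frac{dd^T}{\|d\|}$$
*defines a symmetric operator of defect zero on balanced images.*

The converse follows from $(DP_w)^T=DP_{\bar w}$ and $S\mathbf 1=d$. The direct part is proved in Appendix B.

If $F$ is continuous, Propositions 1, 3 and 5 extend to sparse images in which each cue is connected and has a positive diagonal. To see this, approximate $X$ by the positive images with cues $S_a+\tau d_ad_a^T$. Any product of $|I|$ transition matrices of $X$ is positive, because the set of reachable pixels grows at each step until it is all of $I$. Hence long products are close to matrices with equal rows, uniformly for small $\tau$. Absorb the words longer than $N$ into $v$, then take convergent subsequences as $\tau\to0$ and $N\to\infty$.

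## 5 Relationship to other work

The closest classical result is McConway's theorem [10]: a rule for pooling probability distributions that commutes with marginalization is a weighted average. Dahlqvist, Danos and Garnier [3] prove related rigidity statements for natural transformations of probability functors. In both, commutation with maps between state spaces is assumed. Here it is derived from (P) and (O), and a row of the output may depend on all rows of all inputs. Moreover, every auxiliary chain has to be reversible, which is the main difficulty in the proof.

Power series also appear in the classification of scalar functions that preserve symmetric nonnegative matrices [13], and in free function theory [6]. Those results start from a functional calculus or from compatibility with linear changes of basis. We assume neither. Wolfer and Watanabe [17, 16] study the geometry of lumpable matrices, including when they form an exponential family. That question concerns a normalized elementwise product, for a given partition and pattern of zeros.

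Proposition 3 has the form of Arrow's theorem [1], and its error term is in the spirit of the quantitative version [14]. The analogues for equivalence relations [5] and graphs [4] assume that the output for a pair of points depends only on the inputs for that pair. We make no such independence assumption. Kleinberg's impossibility theorem [8] concerns clustering from a single distance. The idea of classifying clustering methods by their behavior under maps between data sets is due to Carlsson and Mémoli [2].

Among practical methods, alternating diffusion [9] uses $P_1P_2$, which has defect zero but is not symmetric. The mixture of Zhou and Burges [18] is a weighted sum of similarity matrices for undirected graphs. It is symmetric, so Corollary 4 applies to it.

## 6 Conclusions

Random walks entered spectral segmentation as an interpretation. Proposition 1 shows that, under (O), they are also the only means of transforming similarities while preserving all common block structures.

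Proposition 3 leaves the designer a choice. One can accept a non-reversible combined walk, work with cues that have common degrees from the outset, or accept a constant distortion of some clusterings on which all cues agree.

The results are worst-case statements, since (P) and (O) are imposed on images of all sizes. We have not optimized $C$. It would be useful to know how the trade-off changes when the ratios between the degrees of different cues are bounded.

## A Proof of Proposition 1

All constants in $O(\varepsilon)$ are absolute. For vectors, $p\approx q$ means $\|p-q\|=O(\varepsilon)$, and $p\lesssim q$ means $\|(p-q)^+\|=O(\varepsilon)$. For matrices these relations are read row by row. They survive restriction to a subset, summation over the blocks of a partition, averages and limits. Each estimate below chains a bounded number of earlier ones.

A *system* $K$ on a finite set $U$ is a tuple of substochastic matrices $K_1,\dots,K_m$ for which there are positive diagonal matrices $W_a$ with $W_aK_a$ symmetric. In the balanced case we require throughout that $W_1=\dots=W_m$. A system is *closed* if all $K_a$ are stochastic. Closed systems are exactly the tuples of transition matrices of images. Direct sums, tensor products, restrictions to subsets and quotients by common block structures of systems are again systems, in either case.

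A map $\phi:U\to V$ has the matrix $\Phi(u,z)=1_{\phi(u)=z}$. Given a system $L$ on $V$, we call $\phi$ a *morphism* if $K_a\Phi=\Phi L_a$ for all $a$, and a *submorphism* if $K_a\Phi\le\Phi L_a$ for all $a$. Quotient maps are morphisms. Inclusions of restrictions are submorphisms.

We first replace $F$ by a rule that nearly commutes with morphisms. We then extend this rule to systems that are not closed, and read off its coefficients on trees.

### A.1 Probing the operator

**Lemma 6** *Let $X$ have transition matrices $P$. There are substochastic matrices $G(K)$, one for each closed system $K$, and a vector $v_0\ge0$, such that $F(X)\approx G(P)+\mathbf 1v_0^T$ and*
$$G(K)\Phi\approx\Phi G(L)\quad\text{for every morphism }\phi:K\to L. \tag{3}$$
*If $F$ is symmetric, every $G(K)$ is a limit of reversible substochastic matrices. If $F$ is local, $G$ can be chosen independently of $X$.*

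*Proof.* Take a finite family of closed systems that includes $P$. Let $Y$ be a disjoint union of images realizing two copies of each member. Let $Q$ be a limit point of $F(X\oplus\tau Y)$ as $\tau\to0$. The transition matrices of $X\oplus\tau Y$ do not depend on $\tau$, so $Q$ satisfies the inequality in (P) for all their common block structures. By (O), the rows of $Q$ in $I$ are within $\varepsilon$ of those of $F(X)$.

In the partitions below, unmentioned pixels are singletons. For a copy $U$, merging $I\cup U$ into one segment shows that rows in $U$ put mass at most $2\varepsilon$ outside $I\cup U$.

Let $\phi:U\to V$ be a morphism between two different copies. The sets $\{z\}\cup\phi^{-1}(z)$, $z\in V$, form a common block structure. Hence the diagonal blocks of $Q$ satisfy
$$\|Q_{UU}\Phi-\Phi Q_{VV}\|\le5\varepsilon .$$
Let $G(K)$ be the block of the first copy of $K$. Comparing the first copies of $K$ and $L$ with the second copy of $L$ gives (3), with error at most $10\varepsilon$.

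Merging the first copy of $P$ into one segment shows that its rows, restricted to $I$, are within $\varepsilon$ of any one of them, which we call $v_0^T$. Merging instead each pixel of this copy with its original gives
$$\|F(X)-G(P)-\mathbf 1v_0^T\|\le3\varepsilon .$$
If $F$ is symmetric, the diagonal blocks of $Q$ are limits of reversible matrices.

Each requirement, with these constants, is a closed condition on $v_0$ and finitely many $G(K)$, all of which range over compact sets. We have satisfied any finite number of requirements. Tychonoff's theorem satisfies them all.

If $F$ is local, let $G(K)$ be its value on any image realizing $K$, and take $v_0=0$. The same comparisons, made through a disjoint copy, prove the claims. ∎

### A.2 Grafting

The next lemma attaches prescribed transitions to a system while keeping reversibility and morphisms exact.

**Lemma 7** *Let $K,L$ be systems on $U,V$. Let $\phi:U\to V$ be a map and let $E_a\ge0$ be $U\times V$ matrices. Suppose that $J_a=K_a\Phi+E_a$ has the same row sums as $\Phi L_a$ and vanishes wherever $\Phi L_a$ does.*

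*Then there is a system $M$ on $U\sqcup V$ whose rows in $U$ are $[K_a\ E_a]$, and which is closed if $L$ is. If $\xi:L\to L'$ is a morphism, with matrix $\Xi$, such that $J_a\Xi=\Phi L_a\Xi$ for all $a$, then $\xi\circ(\phi\sqcup\mathrm{id}):M\to L'$ is a morphism.*

*Proof.* Drop the index $a$, and let $WK$ and $DL$ be symmetric, with $W,D$ positive diagonal. Put $D'=D-\tau\Phi^TW\Phi$ and define $M$ by
$$
\begin{pmatrix}\tau W&0\\0&D'\end{pmatrix}M=
\begin{pmatrix}\tau WK&\tau WE\\ \tau E^TW&DL-\tau(\Phi^TWK\Phi+\Phi^TWE+E^TW\Phi)\end{pmatrix}.
$$
The right side is symmetric. The subtracted matrices vanish wherever $DL$ does. So for small $\tau$, chosen the same for all cues, the right side is nonnegative and $D'$ is positive diagonal. In the balanced case the new weights are again common to all cues.

Let $\Psi$ be the matrix of $\phi\sqcup\mathrm{id}$. The rows of $M\Psi$ in $U$ are $J$, and those in $V$ are
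$$L+\tau D'^{-1}\Phi^TW(\Phi L-J).$$
Multiplying by $\mathbf 1$ gives $M\mathbf 1=\Psi L\mathbf 1$. Multiplying by $\Xi$ gives $M\Psi\Xi=\Psi\Xi L'$. ∎

If $\phi$ is a submorphism, we may take $E_a=\Phi L_a-K_a\Phi$ and $\xi=\mathrm{id}$. We call this *grafting $K$ onto $L$*. Any system can be grafted onto the closed system with one state. Let $K^{[r]}$ be the closed system obtained by grafting $r$ disjoint copies of $K$ onto it.

### A.3 Systems that are not closed

A system $M$ *contains twins of* $K$ if it has two disjoint copies $U^+,U^-$ of $U$ such that, for every $a$:

- the restriction of $M_a$ to $U^+\cup U^-$ is $K_a\oplus K_a$;
- the rows $u^+$ and $u^-$ agree outside $U^+\cup U^-$, for every $u\in U$.

We write vectors on $M$ as triples, indexed by $U^+$, $U^-$ and the remaining states.

**Lemma 8** *There are substochastic matrices $H(K)$, one for each system $K$, with the following properties.*

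(a) *$H(K)\Phi\approx\Phi H(L)$ for morphisms, and $H(K)\approx G(K)$ for closed $K$.*

(b) *If $M$ contains twins of $K$, then*
$$H(M)(u^+,\cdot)-H(M)(u^-,\cdot)\approx\big(H(K)(u,\cdot),\,-H(K)(u,\cdot),\,0\big).$$

(c) *$H(K)\Phi\lesssim\Phi H(L)$ for submorphisms.*

(d) *Let $M$ contain $r\ge2$ copies $U^1,\dots,U^r$ of $K$, any two of which are twins. For each $u$ there is a $j$ such that the restriction of $H(M)(u^j,\cdot)$ to $U^j$ is within $O(\varepsilon)+1/(r-1)$ of $H(K)(u,\cdot)$.*

*Proof.* For a closed $M$ containing twins of $K$, define
$$\delta_M(u,z)=G(M)(u^+,z^+)-G(M)(u^-,z^+).$$
Merging each $z^+$ with $z^-$ is a morphism onto a quotient. So (3) gives
$$G(M)(u^+,\cdot)-G(M)(u^-,\cdot)\approx\big(\delta_M(u,\cdot),-\delta_M(u,\cdot),0\big). \tag{4}$$

The key step is that $\delta_M$ hardly depends on the rest of $M$. Let $M'$ be closed and contain twins of $K'$, and let $\phi:K\to K'$ be a morphism. We claim that
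$$\delta_M\Phi\approx\Phi\,\delta_{M'}. \tag{5}$$
Apply Lemma 7 to $K\oplus K$ and $L=M\otimes M'$, with the map $u^\pm\mapsto(u^\pm,\phi(u)^\pm)$. The probability of leaving the twins under cue $a$ is the same number $\kappa_a(u)$ from $u^\pm$ in $M$ and from $\phi(u)^\pm$ in $M'$. For states $y,y'$ outside the respective twins, put
$$E_a\big(u^\pm,(y,y')\big)=M_a(u^+,y)\,M'_a(\phi(u)^+,y')/\kappa_a(u).$$
All other entries are zero, as are the rows with $\kappa_a(u)=0$.

Each row of $J_a$ is then a coupling of the corresponding rows of $M_a$ and $M'_a$. So the hypotheses of Lemma 7 hold, for both coordinate projections $\xi$. We obtain a closed system $M''$ containing twins of $K$, with morphisms to $M$ and $M'$ that send $u^\pm$ to $u^\pm$ and to $\phi(u)^\pm$. Push (4) for $M''$ forward along each of them. This gives $\delta_{M''}\approx\delta_M$ and $\delta_{M''}\Phi\approx\Phi\delta_{M'}$, which proves (5).

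Let $\delta(K)=\delta_{K^{[2]}}$. By (5), $\delta_M\approx\delta(K)$ for every closed $M$ containing twins of $K$. In $K^{[r]}$, the row $u^1$ of $G$ gives mass at most $1/(r-1)$ to some copy $U^j$ with $j\ne1$. Take $U^+=U^j$, $U^-=U^1$ and let $r\to\infty$. This shows that the negative part of $\delta(K)$ has norm $O(\varepsilon)$. Define $H(K)=\delta(K)^+$. It is substochastic, and $H(K)\approx\delta(K)$.

(a) The first claim is (5). For closed $K$, use $M=K\oplus K$ and apply (3) to the two inclusions.

(b) Call the two copies of $M$ in $M^{[2]}$ upper and lower. Up to $O(\varepsilon)$, a row of $H(M)$ is the upper row of $G(M^{[2]})$ minus the lower row, both restricted to the upper copy. The upper copies of $U^\pm$ are twins in $M^{[2]}$, and so are the lower ones. By (4), the upper rows of $u^+$ and $u^-$ differ by the required vector, up to $O(\varepsilon)$. Their lower rows differ by $O(\varepsilon)$ on the upper copy.

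(c) Graft two copies of $K$ onto $L$, both along $\phi$. They are twins in the resulting system $M$. By (b) and $H\ge0$, the restriction of $H(M)(u^+,\cdot)$ to $U^+$ is $\gtrsim H(K)(u,\cdot)$. Push forward along the morphism $M\to L$ and use (a).

(d) The row $H(M)(u^1,\cdot)$ gives mass at most $1/(r-1)$ to some $U^j$ with $j\ne1$. Apply (b) to $U^j$ and $U^1$. ∎

### A.4 The coefficients

**Lemma 9** *There are $c_w\ge0$ with $\sum_wc_w\le1$, depending only on $G$, such that $c(K)=\sum_wc_wK_w$ satisfies:*

(a) *$c(K)\lesssim H(K)$ for every system $K$;*

(b) *$c(K)\approx H(K)$ if all rows of all $K_a$ have the same rational sum $\theta\in(0,1)$.*

*Proof.* Let $\ell$ run through the squares of factorials and put $R=\ell-\sqrt\ell$. Consider the rooted tree of depth $N$ in which every non-leaf has $R$ children along edges of each color $a=1,\dots,m$. Let $T_a$ be $1/\ell$ times the adjacency matrix of color $a$. This defines a system $T=T(\ell,N)$.

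Let $o$ be the root. Let $\Gamma_w$ be the set of nodes whose path from $o$ has color word $w$, and let $\nu_w$ be the uniform distribution on $\Gamma_w$. The color-preserving automorphisms fixing $o$ are morphisms, and they act transitively on each $\Gamma_w$. Averaging Lemma 8(a) over them gives
$$H(T)(o,\cdot)\approx\sum_{|w|\le N}\gamma_w\nu_w,\qquad\gamma_w=H(T)(o,\Gamma_w). \tag{6}$$
By diagonal extraction, choose a subsequence of $\ell$ along which $\gamma_w(\ell,N)$ converges for all $w,N$. Then choose a subsequence of $N$ along which these limits converge for all $w$, to numbers $c_w$. Clearly $\sum_wc_w\le1$. All limits below follow these subsequences.

(a) First let $K$ be closed, with $n$ states, and fix a state $x$. For large $\ell$ we construct a submorphism $\phi:T\to K$ with $\phi(o)=x$, working down from the root.

At a node sent to $y$, provide $\lfloor\ell K_a(y,z)\rfloor$ slots for each color $a$ and state $z$. Suppose that the edge to the parent has color $a$ and that the parent was sent to $z$. Then $K_a(z,y)>0$, so $K_a(y,z)>0$ by reversibility, and the parent can occupy a slot. At least $\ell-n-1\ge R$ slots of each color remain. Send the children to the states of distinct slots.

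The fraction of children of color $a$ sent to $z$ is at most $\ell K_a(y,z)/R$, and these fractions sum to one. They therefore tend uniformly to $K_a(y,z)$, and $\nu_w\Phi\to K_w(x,\cdot)$. By (6) and Lemma 8(c),
$$\sum_{|w|\le N}\gamma_w\nu_w\Phi\lesssim H(K)(x,\cdot).$$
Keep any fixed finite set of words, let $\ell\to\infty$ and $N\to\infty$, and then exhaust all words. This proves (a) for closed systems.

For general $K$, apply the closed case to $K^{[r]}$. The block of $c(K^{[r]})$ on each copy dominates $c(K)$. Use Lemma 8(d) and let $r\to\infty$.

(b) Let $g$ be the value of $H$ on the system with one state and all entries $\theta$. Every system with row sums $\theta$ has a morphism to it. So every row of $H(K)$ has mass $g+O(\varepsilon)$. In view of (a), it suffices to prove
$$g\le\sum_wc_w\theta^{|w|}+O(\varepsilon). \tag{7}$$

Take $\ell$ large, so that $\theta\ell$ is an integer and $\rho=\theta\ell/R<1$. Form $T^*$ from $T(\ell,N+1)$ by adding loops at the leaves that make their row sums $\theta$. Choose a subtree containing $o$ in which every node of depth at most $N$ has exactly $\theta\ell$ neighbors of each color. Let $Z$ be the restriction of $T^*$ to this subtree, and let $Z^\circ$ be its part of depth at most $N$.

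The subtree contains at most a fraction $\rho^{|w|}$ of $\Gamma_w$. All row sums of $Z$ are $\theta$, so $H(Z)(o,\cdot)$ has mass $g+O(\varepsilon)$. We bound this mass separately on the leaves and on $Z^\circ$.

The averaging argument for (6) applies also to $T^*$. By Lemma 8(c) for $Z\subset T^*$, the mass on the leaves is at most $\rho^{N+1}+O(\varepsilon)$.

Next form $M$ from $r$ copies of $Z^\circ$, all attached to the same leaves, with the weights and loops of $Z$. Its matrices are symmetric, with row sums at most $\theta+(r-1)/\ell$. So $M$ is a system for large $\ell$, and the copies are pairwise twins. Each copy together with the leaves is a restriction equal to $Z$. By Lemma 8(c,d),
$$H(Z)(o,Z^\circ)\le\|H(Z^\circ)(o,\cdot)\|+\frac1{r-1}+O(\varepsilon).$$
By Lemma 8(c) for $Z^\circ\subset T(\ell,N)$, and by (6), the norm on the right is at most $\sum_w\gamma_w\rho^{|w|}+O(\varepsilon)$. Altogether,
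$$g\le\sum_{|w|\le N}\gamma_w\rho^{|w|}+\rho^{N+1}+\frac1{r-1}+O(\varepsilon).$$
Let $\ell$, $r$ and $N$ tend to infinity, in this order. Then $\rho\to\theta$. The sum converges to $\sum_wc_w\theta^{|w|}$, because the coefficients have total mass at most one and $\theta<1$. This proves (7). ∎

### A.5 End of the proof

Let $P$ be any positive closed system, with stationary distributions $\pi_a$. For a rational $\theta<1$ close enough to one, write
$$P_a=\theta Q_a+(1-\theta)\mathbf 1\pi_a^T,$$
where $Q_a$ is stochastic and reversible for $\pi_a$. Put $K_a=\theta\,Q_a\otimes Q_a$. The two coordinate projections $\phi^\pm$ satisfy
$$\Phi^\pm P_a-K_a\Phi^\pm=(1-\theta)\mathbf 1\pi_a^T. \tag{8}$$
Hence they are submorphisms, and $K_w(\Phi^+-\Phi^-)=(\Phi^+-\Phi^-)P_w$ for every word $w$.

Graft two copies of $K$ onto $P$, one along $\phi^+$ and one along $\phi^-$. By (8) they are twins. Lemmas 8(a,b) and 9(b) give, for all states $i,j$,
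$$
\begin{aligned}
G(P)(i,\cdot)-G(P)(j,\cdot)&\approx H(K)\big((i,j),\cdot\big)(\Phi^+-\Phi^-)\\
&\approx c(K)\big((i,j),\cdot\big)(\Phi^+-\Phi^-)\\
&=c(P)(i,\cdot)-c(P)(j,\cdot).
\end{aligned}
$$
So the rows of $G(P)-c(P)$ agree up to $O(\varepsilon)$. By Lemma 9(a), their negative parts have norm $O(\varepsilon)$. Let $v_P^T$ be the positive part of one row. Then $\|v_P\|\le1$ and
$$G(P)\approx c(P)+\mathbf 1v_P^T\quad\text{for every positive closed }P. \tag{9}$$

For the transition matrices of $X$, Lemma 6 now gives $F(X)\approx c(P)+\mathbf 1(v_0+v_P)^T$. Since $F(X)$ is stochastic, $v_0+v_P$ is within $O(\varepsilon)$ of a nonnegative vector $v$ of mass $1-\sum_wc_w$. This proves (1). If $F$ is local, $G$ does not depend on $X$, and neither do the $c_w$. ∎

## B Proof of Propositions 3 and 5

Keep $G$ and $c$ from Appendix A. For a matrix $Q$ on a set $U$ and a set $\mathcal D\subset U\times U$ of ordered pairs, define
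$$\operatorname{drift}(Q)=\min_u\sum_{z:(u,z)\in\mathcal D}Q(u,z)-\max_u\sum_{z:(z,u)\in\mathcal D}Q(u,z).$$
If $Q$ is reversible, the two sums have the same weighted average over $u$, so the drift is at most zero. Since $F$ is symmetric, Lemma 6 shows that the same holds for every principal submatrix of every $G(K)$.

Let $P$ be a tuple of stochastic matrices such that, for every $r$, the direct sum of $r$ copies of $P$ is a limit of positive closed systems. Apply (9) to these systems and restrict to a copy on which the restart vector has mass at most $1/r$. Passing to the limit and then letting $r\to\infty$ gives
$$\operatorname{drift}(c(P))\le O(\varepsilon). \tag{10}$$
Write $t_N=\sum_{|w|>N}c_w$, which tends to zero.

**Proposition 3.** For a set $A$ of cues, let $\mu(A)$ be the sum of $c_w$ over the words containing a letter of $A$. Define $P$ on the cycle $\mathbb Z_{4N}$ as follows. A cue in $A$ moves every even $u$ to $u+1$ and fixes the odd states. A cue outside $A$ moves every odd $u$ to $u+1$ and fixes the even states.

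Each $P_a$ is a direct sum of blocks $\left(\begin{smallmatrix}0&1\\0&1\end{smallmatrix}\right)$. Give each such pair the similarities $\left(\begin{smallmatrix}\eta^2&\eta\\\eta&1\end{smallmatrix}\right)$, put $\eta^2$ everywhere else, and let $\eta\to0$. This works for any number of copies, so (10) applies. It is the only place where the cues need different degrees.

Take $\mathcal D=\{(u,u+j):1\le j\le N\}$. A word of length at most $N$ moves a state forward by at most $N$, so it never realizes a reversed pair. It moves an even state exactly when it contains a letter of $A$, and an odd state exactly when it contains a letter of $\bar A$. Thus the drift is at least $\min(\mu(A),\mu(\bar A))-2t_N$. Letting $N\to\infty$, we obtain a number $\delta=O(\varepsilon)$ such that
$$\min(\mu(A),\mu(\bar A))\le\delta\quad\text{for all }A .$$

Let $a$ be the least index with $\mu(\{1,\dots,a\})>\delta$, or any index if there is none. Then $\mu(\{1,\dots,a-1\})\le\delta$ and $\mu(\{a+1,\dots,m\})\le\delta$. So the words containing a letter other than $a$ have total weight at most $2\delta$. Moving this weight to the empty word turns (1) into (2). The choice of $a$ depends only on $c$, which gives the claim for local operators. ∎

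**Proposition 5.** Fix $N$ and $R$. Take a finite graph of girth greater than $2N$ whose edges are colored with $m$ colors, each color forming an $R$-regular spanning subgraph. Such Cayley graphs exist because the free product of $mR$ groups of order two is residually finite. Let $P_a$ be the simple random walk on color $a$. Adding $\eta$ to all similarities in any number of copies gives positive balanced images, so (10) applies.

Let $\mathcal W$ be the set of words with $|w|\le N$ and $c_w>c_{\bar w}$. Let $\mathcal D$ consist of the pairs joined by a non-backtracking path with color word in $\mathcal W$. Between given endpoints there is at most one non-backtracking path of length at most $N$. A walk of at most $N$ steps backtracks with probability at most $N/R$. Therefore
$$\sum_{w\in\mathcal W}(c_w-c_{\bar w})-\frac{2N}R-t_N\ \le\ \operatorname{drift}(c(P))\ \le\ O(\varepsilon).$$
Letting $R\to\infty$ and then $N\to\infty$ gives $\sum_w|c_w-c_{\bar w}|=O(\varepsilon)$. Replace $c_w$ by $(c_w+c_{\bar w})/2$ in (1). ∎
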